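# A Sharp Yuan Lemma for Many Quadratic Forms and a Plank Theorem for Quadratic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan's lemma says that if the maximum of two quadratic forms is nonnegative, then some convex combination of their matrices is positive semidefinite. We determine what survives for $m$ arbitrary real forms. If $\max_i x^\top M_ix\ge0$ for all $x$, then some convex combination of the matrices $M_i+\cos(\pi/m)|M_i|$ is positive semidefinite, provided that $2\le m\le5$ or $m\ge500$. The coefficient cannot be lowered. For the remaining values of $m$ we prove the statement with $\cos(\pi/(m+13))$. No rank, definiteness or convexity condition is imposed. The proof rests on a covering theorem: when thin quadratic cones $\{x:x^\top Q_ix\le0\}$ cover $\mathbb R^n$, the angles $\arccos(\operatorname{tr}Q_i/\operatorname{tr}|Q_i|)$ add up to at least $\pi$, with equality only for planar fans. For the same values of $m$, we obtain the exact worst-case ratio of the semidefinite relaxation for max-min quotients of quadratic forms, and the exact extra damping needed to replace state-dependent switching by a preset schedule.

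## 1 Introduction

Yuan's lemma [1] turns a pointwise alternative into a linear matrix inequality (LMI). For real symmetric matrices $M_1,M_2\in\mathbb S^n$, it states that
$$
\max\{x^\top M_1x,\;x^\top M_2x\}\ge0\ \ \forall x
\quad\Longleftrightarrow\quad
\exists\,\theta\in[0,1]:\ \theta M_1+(1-\theta)M_2\succeq0 .
$$
Peregudin [2] recently placed this equivalence at the endpoint $p=-\infty$ of a scale of certificates for power means. With three or more forms, these certificates are lossless when a certain lower envelope is convex. The closing section of [2] asks about the size of the gap when exactness fails, and proposes indefinite forms as a further direction.

We study the worst-case gap for indefinite forms. Suppose that $M_1,\dots,M_m\in\mathbb S^n$ satisfy
$$
\max_{1\le i\le m}x^\top M_ix\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{1}
$$
Write $M=M^+-M^-$ for the decomposition into positive and negative parts, and $|M|=M^++M^-$. Let $\Theta_m$ be the probability simplex. For $\gamma\ge0$, consider the LMI
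$$
\exists\,\theta\in\Theta_m:\qquad\sum_{i=1}^m\theta_i\big(M_i+\gamma|M_i|\big)\succeq0 . \tag{2}
$$
It always holds for $\gamma=1$, and for $\gamma=0$ it is Yuan's conclusion. This leads to the following question.

*What is the smallest $\gamma$ for which (1) implies (2) in every dimension?*

The paper makes four *contributions*.

1. It proves a sharp plank theorem for thin quadratic cones of arbitrary signature, with size measured by traces, and finds all cases of equality.
2. It shows that the answer is $\gamma=\cos(\pi/m)$ for $2\le m\le5$ and for all $m\ge500$. The case $m=2$ is Yuan's lemma.
3. It shows that, for every $m\ge2$, the answer lies between $\cos(\pi/m)$ and $\cos(\pi/(m+13))$. The exact value for $6\le m<500$ is not determined here.
4. It applies the certificate to power means of quotients of quadratic forms and to switching control.

Section 2 reviews earlier work. Section 3 attaches two angles to a quadratic cone and develops a maximum principle that passes from one to the other. Section 4 proves the covering theorem and the $m$-term lemma. Section 5 treats switching control, and Section 6 lists open questions.

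## 2 Related Work

*Yuan-type alternatives.* Extending Yuan's lemma to several forms is among the open questions collected by Hiriart-Urruty [3]. Some extensions keep the conclusion and add a hypothesis, such as a rank condition [4] or lower-envelope convexity [2]. Others describe the inertia of the combinations $\sum\theta_iM_i$, as in the work of Chen and Yuan [5] and the topological theory of Agrachev and Lerario [6]. The conclusion (2) remains an LMI and needs no hypothesis beyond (1).

*Semidefinite relaxation gaps.* Luo, Sidiropoulos, Tseng and Zhang [7] proved that norm minimization under $m$ real positive semidefinite constraints has relaxation ratio at most $27m^2/\pi$. They also showed, by a planar example of the kind used below, that the order $m^2$ is correct. Indefinite constraints are studied in [8], quotients arising in beamforming in [9], and approximation thresholds for power means in [10]. These works round by Gaussian sampling. That method also gives the order $1-\gamma\asymp m^{-2}$ in (2), but Example 3.2 shows why the underlying comparison of volumes cannot give the exact value.

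*Plank theorems.* Jiang and Polyanskii [11] proved Fejes Tóth's conjecture that zones covering a sphere have total width at least $\pi$. Ortega-Moreno [12] gave another proof for equal widths. Their theorem is an input to ours. It sees only the two extreme eigenvalues of a form, whereas duality for (2) involves traces. To connect the two we minimize over all Euclidean structures. The penalization used for this purpose is the familiar device behind Omori's maximum principle [13].

## 3 Angles of Quadratic Cones

### 3.1 The trace angle and the spectral angle

The *cone* of a nonzero $Q\in\mathbb S^n$ is $K(Q)=\{x:x^\top Qx\le0\}$. If $Q$ is indefinite, let $a_1\ge a_2\ge\dots$ be its positive eigenvalues, and let $b_1\ge b_2\ge\dots$ be the moduli of its negative eigenvalues. Put
$$
a=\sum_ja_j,\qquad b=\sum_lb_l,\qquad t=\sqrt{b/a},\qquad y=a+b-a_1-b_1 .
$$
Thus $y=0$ exactly when $Q$ has rank two. The *trace angle* and the *spectral angle* are
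$$
\Omega(Q)=\arctan t=\frac12\arccos\frac{\operatorname{tr}Q}{\operatorname{tr}|Q|},
\qquad
\omega(Q)=\arctan\sqrt{b_1/a_1}.
$$
Both are defined to be $0$ if $Q\succeq0$, and $\pi/2$ if $Q\preceq0$. For $n=2$ they coincide, and $K(Q)$ is a double wedge of opening $2\Omega(Q)$.

A *zone* of width $2\omega$ is a set $\{x\in S^{n-1}:|v^\top x|\le\sin\omega\}$, where $v$ is a unit vector. We use the following result.

**Zone theorem** [11, Theorem 1]. *Finitely many zones covering $S^{n-1}$ have total width at least $\pi$. If equality holds, then their normals lie in one plane, and the arcs they cut from its unit circle have disjoint interiors.*

**Proposition 3.1.** *If the cones of indefinite matrices $Q_1,\dots,Q_m$ cover $\mathbb R^n$, then $\sum_i\omega(Q_i)\ge\pi/2$.*

*Proof.* Let $v$ be a unit eigenvector of $Q$ for $a_1$. Then $Q\succeq(a_1+b_1)vv^\top-b_1I$. Hence the unit vectors of $K(Q)$ lie in the zone with normal $v$ and width $2\omega(Q)$. ∎

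**Example 3.1 (The regular fan).** Define $M_1,\dots,M_m\in\mathbb S^2$ by
$$
x^\top M_kx=\cos(2\varphi-2\pi k/m)-\cos(\pi/m),\qquad x=(\cos\varphi,\sin\varphi)^\top .
$$
These matrices satisfy (1). Moreover, $\operatorname{tr}M_k^\pm=1\mp\cos(\pi/m)$. Taking the trace in (2) therefore forces $\gamma\ge\cos(\pi/m)$.

**Example 3.2 (Two obstacles).** The matrices
$$
Q'=\operatorname{diag}(I_r/r,\,-t^2),\qquad Q''=\operatorname{diag}(1,\,-t^2I_r/r)
$$
both have trace angle $\arctan t$. As $r\to\infty$ we have $\omega(Q')\to\pi/2$, so Proposition 3.1 gives no information about $Q'$. The fraction of the sphere covered by $K(Q'')$ tends to $\Pr(|\xi|\le t)$, where $\xi$ is standard normal. For small $t$ this exceeds the fraction $\frac2\pi\arctan t$ covered by a wedge with the same trace angle, so volume gives the wrong bound for $Q''$. A single covering may contain cones of both kinds.

### 3.2 A maximum principle

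Coverings are preserved by linear changes of variables, so Proposition 3.1 may be applied in any coordinates. We choose the coordinates variationally.

Let $S$ be uniformly distributed on $\{S\in\mathbb S^n:\operatorname{tr}S^2=n(n+1)\}$. In any orthonormal basis, its entries on and above the diagonal are centered and uncorrelated. They satisfy $\mathbb E S_{jj}^2=2$, and $\mathbb E S_{jk}^2=1$ for $j\ne k$. For a function $f$ of the eigenvalues of $Q$, define
$$
Lf(Q)=\limsup_{\varepsilon\downarrow0}\frac{\mathbb E f(Q_\varepsilon)-f(Q)}{\varepsilon^2},
\qquad Q_\varepsilon=(I+\varepsilon S)^{1/2}Q(I+\varepsilon S)^{1/2}.
$$
If $f\le g$ near $Q$ and $f(Q)=g(Q)$, we say that $g$ *touches $f$ from above* at $Q$. In that case $Lf(Q)\le Lg(Q)$.

**Proposition 3.2.** *Let $\Phi$ be a bounded continuous function of the eigenvalues of an indefinite matrix, and suppose that everywhere*
$$
\omega\le\Phi-\tfrac23L\Phi . \tag{3}
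$$
*If the cones of indefinite matrices $Q_1,\dots,Q_m$ cover $\mathbb R^n$, then $\sum_i\Phi(Q_i)\ge\pi/2$.*

*Proof.* For $X\succ0$ put
$$
F(X)=\sum_i\Phi(X^{1/2}Q_iX^{1/2}),\qquad \Psi(X)=\operatorname{tr}X-\log\det X .
$$
The function $\Psi$ has compact sublevel sets and is smallest at $I$. Hence, for $\mu>0$, the function $F+\mu\Psi$ has a minimizer $X$, and $F(X)\le F(I)$.

Put $Q_i'=X^{1/2}Q_iX^{1/2}$, and replace $X$ by $X^{1/2}(I+\varepsilon S)X^{1/2}$. The $i$th argument of $\Phi$ then has the spectrum of $(Q_i')_\varepsilon$. The expectation of $\Psi$ grows by $\frac12n(n+1)\varepsilon^2+O(\varepsilon^3)$. Minimality gives
$$
\sum_iL\Phi(Q_i')\ge-\tfrac12\mu n(n+1).
$$
The cones $K(Q_i')$ cover $\mathbb R^n$. By Proposition 3.1 and (3),
$$
\frac\pi2\le\sum_i\omega(Q_i')\le F(X)+\tfrac13\mu n(n+1)\le F(I)+\tfrac13\mu n(n+1).
$$
Let $\mu\downarrow0$. ∎

### 3.3 Second-order estimates

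For the rest of this section, $Q$ is indefinite and scaled so that $a=1$ and $b=t^2$. Derivatives are taken before this normalization is imposed. Write
$$
\begin{gathered}
c=\cos^2\Omega=\frac1{1+b},\qquad s=1-c,\qquad d=a_1+b_1,\\
\delta=1-a_1,\qquad\eta=1-b_1/b,\qquad
\alpha=\sum_ja_j^2,\qquad\beta=\sum_lb_l^2/b^2,\\
h=\sum_{j,l}\frac{a_jb_l}{a_j+b_l},\qquad h'=h-\frac{a_1b_1}{d},\qquad
\Delta=\frac hb-c=\frac{h-s}b .
\end{gathered}
$$
Then $y=\delta+b\eta$, and
$$
1-\alpha\ge\max\{\delta,\;2\delta(1-\delta)\},\qquad 0\le1-\beta\le2\eta . \tag{4}
$$

**Lemma 3.1.** *We have*
$$
\Delta\ge\frac1d-c\ge\frac{c\delta}d,\qquad
\Delta\ge\frac{c\,\delta(1-\delta)}{\delta+b}, \tag{5}
$$
$$
h\le s+h',\qquad h'\ge y\Big(1-\frac y{\min\{1,b\}}\Big). \tag{6}
$$

*Proof.* The number $\Delta$ is the average, with weights $a_jb_l/b$, of the nonnegative numbers $(a_j+b_l)^{-1}-c$. Each of these is at least $1/d-c=cy/d$. Those with $j\ge2$ have total weight $\delta$ and are at least $(\delta+b)^{-1}-c$. This proves (5).

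The first part of (6) follows from $a_1b_1/d\le b/(1+b)$. For the second, keep only the terms of $h'$ with $j=1$ or $l=1$:
$$
h'\ge b\eta\,\frac{a_1}{a_1+b\eta}+\delta\,\frac{b_1}{b_1+\delta}.
$$
The first fraction is at least $a_1-b\eta=1-y$. The second is at least $(b_1-\delta)/b=1-y/b$. ∎

**Lemma 3.2.** *Let $g(t)$ and $w(a,b)$ be smooth, and put $D=t\,\mathrm d/\mathrm dt$. Then*
$$
Lg=\tfrac12\big[\alpha-\beta-(c-s)-(1-b)\Delta\big]Dg+\tfrac14(\alpha+\beta)D^2g. \tag{7}
$$
*If $w\ge0$ and the eigenvalues $a_1$ and $-b_1$ are simple, then*
$$
\begin{aligned}
L(yw)\le{}&-w(y+h')+y\big[-h(w_a+w_b)+\alpha w_{aa}+\beta b^2w_{bb}\big]\\
&+2w_a\sum_{j\ge2}a_j^2+2w_b\sum_{l\ge2}b_l^2 .
\end{aligned} \tag{8}
$$
*In both cases the upper limit defining $L$ is a limit.*

*Proof.* Take $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The matrix $Q_\varepsilon$ has the inertia of $Q$ and the spectrum of $Q+\varepsilon SQ$. Let $G$ be a set of indices whose eigenvalues differ from all those outside $G$. By second-order perturbation theory [14, Chapter II], the sum of the corresponding eigenvalues of $Q_\varepsilon$ is
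$$
\sum_{j\in G}\lambda_j+\varepsilon\sum_{j\in G}\lambda_jS_{jj}
+\varepsilon^2\sum_{j\in G,\;k\notin G}\frac{\lambda_j\lambda_k}{\lambda_j-\lambda_k}S_{jk}^2+O(\varepsilon^3).
$$
Thus $La=Lb=-h$. The first-order terms of $a$ and $b$ are uncorrelated, with variances $2\alpha$ and $2\beta b^2$. Taylor's formula gives
$$
Lw=-h(w_a+w_b)+\alpha w_{aa}+\beta b^2w_{bb}.
$$
Taking $w=g(\sqrt{b/a})$ and using $(1-b)h/b=c-s+(1-b)\Delta$ proves (7).

If $a_1$ and $-b_1$ are simple, the same expansion gives
$$
La_1\ge\delta-\sum_l\frac{a_1b_l}{a_1+b_l},\qquad
Lb_1\ge b\eta-\sum_j\frac{a_jb_1}{a_j+b_1}.
$$
The two sums add up to at most $h+a_1b_1/d$, so $Ly\le-y-h'$. Finally, $L(yw)$ equals $wLy+yLw$ plus the covariance of the first-order terms of $y$ and $w$. That covariance is the second line of (8). ∎

Define the slack of the trace angle in (3) by
$$
\Sigma=\Omega-\tfrac23L\Omega-\omega .
$$
Since $D\Omega=tc$ and $D^2\Omega=tc(c-s)$, formula (7) gives
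$$
\Sigma=\Omega-\omega+\frac t3\Big[(c-s)\Delta+c\big(\tfrac12+c\big)(1-\alpha)-c\big(\tfrac12+s\big)(1-\beta)\Big]. \tag{9}
$$
The slack vanishes for matrices of rank two. The next lemma shows that it is positive for all other thin cones, whatever the dimension.

**Lemma 3.3.** *If $t\le0.4$, then*
$$
\frac2t\,\Sigma\ge\frac{c(1-4s)}3\,\eta-\frac\delta d+\frac23(c-s)\Delta+\frac{c(1+2c)}3(1-\alpha). \tag{10}
$$
*If $t\le0.1$, then*
$$
\Sigma\ge0.15\,t\,\min\{y/b,\;1/4\}. \tag{11}
$$

*Proof.* On $[0,\pi/2]$, the function $z\mapsto\sin^2z-z\sin2\Omega$ attains its minimum at $\Omega$ or at $\pi/2$. It does so at $\Omega$ when $t(\pi/2-\arctan t)\le1/2$. The left side increases with $t$ and is below $0.48$ at $t=0.4$. Therefore
$$
\omega-\Omega\le\frac{\sin^2\omega-\sin^2\Omega}{\sin2\Omega}=\frac t2\cdot\frac{\delta-\eta}d .
$$
Substituting this in (9), and using $1/d\ge c$ and $1-\beta\le2\eta$, proves (10).

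Now let $t\le0.1$, so that $c\ge0.99$ and $s\le0.01$.

*The case $\delta\le1/4$.* Here $1/d\le4/3$ and $1-\alpha\ge3\delta/2$. Hence the last term of (10) is at least $\delta/d$. By (5), the third term is at least
$$
0.48\,\frac{\delta}{\delta+b}\ge0.3\min\{\delta/b,\;1/4\}.
$$
The first term is at least $0.3\eta$. Since $y/b=\eta+\delta/b$, we obtain (11).

*The case $\delta>1/4$.* Put $v=d^{-1/2}$. Since $d\le0.76$, we have $v\ge1.147$. By (4) and (5),
$$
\Delta\ge v^2-1,\qquad1-\alpha\ge1-v^{-2}.
$$
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $\omega\le\sin\omega+0.58\sin^3\omega$. Moreover,
$$
\sin\omega=tv\sqrt{1-\eta}\le t(v-\eta/2),\qquad
\sin^3\omega\le0.01\,t\,v^2\min\{v,10\}\le0.01\,t\,(11v^2-10v).
$$
It follows that $\omega/t\le0.942v+0.064v^2-\eta/2$. Also $\Omega/t\ge0.996$. The three terms in the bracket of (9) contribute to $\Sigma/t$ at least $0.326(v^2-1)$, $0.49(1-v^{-2})$ and $-0.34\eta$, respectively. Hence
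$$
\Sigma/t\ge1.16-0.942v+0.262v^2-0.49v^{-2}.
$$
The right side is increasing, because $0.524v+0.98v^{-3}>1.07$ by the arithmetic-geometric mean inequality. Its value at $v=1.147$ exceeds $0.05$. This proves (11). ∎

## 4 Main Results: Sharp Coverings and Certificates

### 4.1 Coverings by Quadratic Cones

**Theorem 4.1 (Plank Theorem for Quadratic Cones).** *Let the cones of nonzero matrices $Q_1,\dots,Q_m\in\mathbb S^n$ cover $\mathbb R^n$, and put $\Omega_i=\Omega(Q_i)$. Then:*

*(i) Unconditionally, $\sum_i(\Omega_i+8\tan^2\Omega_i)\ge\pi/2$.*

*(ii) If $\Omega_i\le\pi/1000$ for every $i$, then*
$$
\sum_{i=1}^m\arccos\frac{\operatorname{tr}Q_i}{\operatorname{tr}|Q_i|}\ge\pi .
$$

*(iii) Equality holds in (ii) if and only if the indefinite matrices among the $Q_i$ have a common two-dimensional range and their cones tile that plane.*

The coordinates chosen in Proposition 3.2 may widen some cones, and Lemma 3.3 then no longer applies. We therefore add to $\Omega$ a correction that vanishes both for very thin cones and for matrices of rank two. With $t_0=1/300$, put
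$$
\Phi=\min\Big\{\frac\pi2,\ \ \Omega+32\Big(1-\frac{t_0}t\Big)_+^2\,\frac{\min\{y,\;b/4\}}a\Big\}.
$$

**Proposition 4.1.** *The function $\Phi$ satisfies (3) at every indefinite matrix.*

*Proof.* All quantities in (3) are scale invariant, so let $a=1$. If $\Phi(Q)=\pi/2$, then $L\Phi(Q)\le0$ and (3) is clear. If $t<t_0$, then $\Phi=\Omega$ near $Q$ and (11) applies.

Assume from now on that $t\ge t_0$ and $\Phi(Q)<\pi/2$. It suffices to find $P$ such that $\Omega+P$ touches $\Phi$ from above at $Q$ and
$$
\Sigma+P-\tfrac23LP\ge0. \tag{12}
$$

*Far from rank two: $y\ge b/4$.* Take $P=8(t-t_0)^2$. Here $t\le0.4$, since $\arctan0.4+8(0.4-t_0)^2>\pi/2$. We have
$$
DP=16t(t-t_0),\qquad D^2P=16t(2t-t_0)\ge2DP .
$$
Thus the coefficients of $\alpha$ and $\beta$ in (7) are nonnegative. Replacing $\alpha$ and $\beta$ by $1$ gives
$$
P-\tfrac23LP\ge8\big[(t-t_0)^2-\tfrac23(1+2s)t^2\big]+\tfrac{16}3\,t(t-t_0)(1-b)\Delta . \tag{13}
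$$

If $t\le0.1$, the right side is at least
$$
8(0.32t^2-2tt_0+t_0^2)\ge-8tt_0>-0.027t .
$$
By (11), $\Sigma\ge0.0375t$, so (12) holds.

If $0.1<t\le0.4$, then $s<0.14$ and $(1-t_0/t)^2>0.93$. Hence the bracket in (13) is nonnegative. Using $\Delta\ge c\delta/d$ in (10) and (13), we get
$$
\frac2t\Big(\Sigma+P-\tfrac23LP\Big)\ge\frac\delta d\Big[-1+\tfrac23c(c-s)+\tfrac{32}3(t-t_0)(c-s)\Big].
$$
The last bracket is at least $-1+0.41+0.73>0$.

*Close to rank two: $y<b/4$.* Take $P=32yw$, where $w=(a^{-1/2}-t_0b^{-1/2})^2$. With $\rho=t_0/t\in(0,1]$, we have at $Q$
$$
w=(1-\rho)^2,\quad w_a=-(1-\rho),\quad bw_b=\rho(1-\rho),\quad
w_{aa}=2-\tfrac32\rho,\quad b^2w_{bb}=2\rho^2-\tfrac32\rho\le\tfrac12\rho .
$$
If $t\le0.1$, then $y<0.0025$. If $t>0.1$, then $w>0.934$, and $P<\pi/2$ gives $y<0.053$. In either case $\delta$ and $\eta$ are below $1/4$, so $a_1$ and $-b_1$ are simple. Since $\sum_{l\ge2}b_l^2\le y^2\le yb/4$, formula (8) gives
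$$
L(yw)\le-w(y+h')+yh(1-\rho)(1-\rho/b)+y\big(2-\tfrac12\rho\big). \tag{14}
$$

Suppose first that $t\le0.1$. Then $(1-\rho)(1-\rho/b)\le w$. By (6), $h\le0.01+h'$ and $h'\ge3y/4$. Hence
$$
L(yw)\le y\big(2-\tfrac12\rho-1.73w\big).
$$
By the arithmetic-geometric mean inequality,
$$
P-\tfrac23LP\ge32y\,(0.816-3.97\rho+2.15\rho^2)\ge-32\cdot1.33\,\rho y\ge-0.142\,\frac yt .
$$
By (11), $\Sigma\ge0.15\,y/t$, so (12) holds.

Suppose finally that $t>0.1$. We bound the three terms of (9) that may be negative. Concavity of $\arctan$ gives
$$
\omega-\Omega\le tc\,\big((1-\delta)^{-1/2}-1\big)\le\delta/2 .
$$
The term $\frac t3(c-s)\Delta$ can be negative only when $t>1$. It is then at least $-h'/3$, because $\Delta\le h'/b$ by (6). Since $c(1+2s)\le9/8$, we also have
$$
\frac t3\,c\big(\tfrac12+s\big)(1-\beta)\le\frac{3}{8t}\,b\eta\le3.75\,b\eta .
$$
Consequently $\Sigma\ge-3.75y-h'/3$.

In (14), use $(1-\rho)(1-\rho/b)\le1$ and $h\le s+h'$. Since $\frac{64}3(w-y)-\frac13>18.4$, we obtain
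$$
\Sigma+P-\tfrac23LP\ge\Big[\tfrac{160}3w-\tfrac{128}3-\tfrac{64}3s-3.75\Big]y+18.4\,h' .
$$
If $t\le1$, then $s\le1/2$, the bracket exceeds $-7.3$, and $h'\ge3y/4$. If $t>1$, then $w>0.99$, the bracket exceeds $-15$, and $h'\ge0.94y$. In both cases (12) follows. ∎

*Proof of Theorem 4.1.* If some $Q_i\preceq0$, then $\Omega_i=\pi/2$. Part (i) is then trivial and the hypothesis of (ii) fails. A matrix $Q_i\succeq0$ has $\Omega_i=0$ and its cone is a proper subspace. It can be discarded, because the union of the other cones is closed. We may therefore assume that every $Q_i$ is indefinite.

*Proof of (i) and (ii).* Propositions 3.2 and 4.1 give $\sum_i\Phi(Q_i)\ge\pi/2$. Since $\Phi\le\Omega+8t^2$, this proves (i). Since $\tan(\pi/1000)<t_0$, under the hypothesis of (ii) we have $\Phi=\Omega$ near each $Q_i$. This proves (ii).

*Proof of (iii).* A planar tiling clearly gives equality. Conversely, suppose that $\sum_i\Omega_i=\pi/2$. The inequality $\sum_i\Phi\ge\pi/2$ also holds for the perturbed family $((Q_i)_\varepsilon)_i$, so $\sum_iL\Omega(Q_i)\ge0$. Together with Proposition 3.1, this gives $\sum_i\Sigma(Q_i)\le0$. By (11), every $Q_i$ has rank two. In particular, $\sum_i\omega(Q_i)=\pi/2$.

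Let $v_i$ and $u_i$ be unit eigenvectors for the positive and negative eigenvalues of $Q_i$. By the equality case of the zone theorem, the $v_i$ lie in a plane $E$, and the zones of Proposition 3.1 tile its unit circle. The cones are closed, cover this circle, and lie in their zones. Hence $K(Q_i)$ contains an endpoint $x\in E$ of an arc of the $i$th zone.

Now $(v_i^\top x)^2=\sin^2\Omega_i$ and $x^\top Q_ix\le0$, so $(u_i^\top x)^2\ge\cos^2\Omega_i$. Thus $x\in\operatorname{span}\{u_i,v_i\}$. Since $x\ne\pm v_i$, the range of $Q_i$ is $E$. ∎

### 4.2 The $m$-Term Yuan Lemma

We allow $|M_i|$ to be replaced by any matrix that dominates both $M_i$ and $-M_i$.

**Theorem 4.2 (Sharp Yuan Lemma).** *Let $m\ge2$, let $M_1,\dots,M_m\in\mathbb S^n$ satisfy (1), and let $-N_i\preceq M_i\preceq N_i$. There is $\theta\in\Theta_m$ such that*
$$
\sum_{i=1}^m\theta_i(M_i+\gamma N_i)\succeq0
$$
*in each of the following cases:*

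*(i) $\gamma=\cos(\pi/m)$, and $m\le5$ or $m\ge500$;*

*(ii) $\gamma=\cos(\pi/m)$, and each $M_i$ has at most one negative eigenvalue;*

*(iii) $\gamma=\cos(\pi/(m+13))$.*

*For every $m\ge2$ and every $\gamma<\cos(\pi/m)$, the conclusion fails for some family with $n=2$ and $N_i=|M_i|$.*

*Proof.* The last assertion is Example 3.1.

Suppose that no such $\theta$ exists. The minimax theorem, applied to $\Theta_m$ and the positive semidefinite matrices of trace one, gives $X\succeq0$ with
$$
\operatorname{tr}[X(M_i+\gamma N_i)]<0\qquad\text{for all }i. \tag{15}
$$
Write $X=VV^\top$ and put $Q_i=-V^\top M_iV$. By (1), the cones of the $Q_i$ cover their space. From $V^\top N_iV\succeq\pm Q_i$ we get $\operatorname{tr}[XN_i]\ge\operatorname{tr}|Q_i|$, by comparing diagonal entries in an eigenbasis of $Q_i$. Thus (15) gives $\operatorname{tr}Q_i>\gamma\operatorname{tr}|Q_i|$. In particular $Q_i\ne0$, and
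$$
\Omega(Q_i)<\tfrac12\arccos\gamma\qquad\text{for all }i. \tag{16}
$$

*Case (i).* For $m\ge500$, inequality (16) contradicts Theorem 4.1(ii).

For $m\le5$ we use the Barvinok–Pataki bound [15, 16]: if $m$ linear equations have a positive semidefinite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le m$. We can therefore keep the values in (15) and choose $V$ with two columns. By (16), we obtain double wedges that cover the plane and have total opening less than $\pi$. This is impossible.

*Case (ii).* Each $Q_i$ has at most one positive eigenvalue, so $\omega(Q_i)\le\Omega(Q_i)$. After positive semidefinite matrices are discarded as before, (16) contradicts Proposition 3.1.

*Case (iii).* Put $z=\pi/(2m+26)\le\pi/30$. Then $\tan^2z\le1.01z^2$ and $mz<\pi/2$. By (16),
$$
\sum_i\big(\Omega(Q_i)+8\tan^2\Omega(Q_i)\big)<mz+4.04\,\pi z<(m+13)z=\frac\pi2 .
$$
This contradicts Theorem 4.1(i). ∎

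*Remark.* The angles need not be equal. If $0\le\varphi_i\le\pi/500$ and $\sum_i\varphi_i\le\pi$, the same proof gives $\theta\in\Theta_m$ with $\sum_i\theta_i(M_i+\cos\varphi_i\,N_i)\succeq0$.

### 4.3 Power Means of Quotients

Put $\tau_m=\tan^2(\pi/2m)$ if $2\le m\le5$ or $m\ge500$, and $\tau_m=\tan^2(\pi/(2m+26))$ otherwise. Thus $\tau_m=(1-\gamma)/(1+\gamma)$ for the corresponding coefficient $\gamma$ in Theorem 4.2.

**Corollary 4.1 (Simultaneous Rounding).** *Let $A_i\succeq0$ and $B_i\succ0$ for $1\le i\le m$, and let $X\succeq0$ be nonzero. There is $x\ne0$ such that*
$$
\frac{x^\top A_ix}{x^\top B_ix}\ge\tau_m\,\frac{\operatorname{tr}[A_iX]}{\operatorname{tr}[B_iX]}\qquad\text{for all }i .
$$
*Hence, for every weighted power mean of these quotients, the maximum over $x$ is at least $\tau_m$ times the maximum over $X$. At $p=-\infty$, no factor larger than $\tan^2(\pi/2m)$ is valid for all data.*

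*Proof.* If $\operatorname{tr}[A_iX]=0$, the $i$th inequality is automatic and we may replace $A_i$ by $B_i$. After scaling, $\operatorname{tr}[A_iX]=\operatorname{tr}[B_iX]$ for all $i$. Let
$$
\tau=\max_{\|x\|=1}\min_i\frac{x^\top A_ix}{x^\top B_ix}.
$$
The matrices $M_i=\tau B_i-A_i$ satisfy (1). Apply Theorem 4.2 with $N_i=\tau B_i+A_i$, and take the trace of the resulting LMI against $X$. This gives $\tau(1+\gamma)\ge1-\gamma$, that is, $\tau\ge\tau_m$. The statement about power means follows from their monotonicity and homogeneity.

For sharpness, use Example 3.1 with $A_k=M_k^-/\operatorname{tr}M_k^-$ and $B_k=M_k^+/\operatorname{tr}M_k^++\varepsilon I$. At every $x\ne0$, some quotient is at most $\tan^2(\pi/2m)$. At $X=I$, every quotient equals $1/(1+2\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## 5 An Application to Switching Control: The Price of a Preset Schedule

A controller that observes the state can select a mode that removes energy at that state. A controller that follows a timetable cannot. We ask how much additional damping makes up for the missing measurement.

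*Problem formulation.* Consider $m$ modes
$$
\dot x=(J_i+G_i-\lambda R_i)x .
$$
Here $J_i$ is skew-symmetric, $G_i\succeq0$ supplies energy, $R_i\succeq0$ dissipates it, and $\lambda$ is a damping gain. Suppose that at $\lambda=1$ every nonzero state admits a mode in which $\|x\|^2$ has negative derivative:
$$
\max_ix^\top(R_i-G_i)x>0\qquad\text{for all }x\ne0. \tag{17}
$$
We seek a gain $\lambda$, depending only on $m$, for which some preset schedule is exponentially stable. For two modes it is classical that $\lambda=1$ suffices [17].

*Solution.* By compactness, (17) remains true with $G_i+\varepsilon I$ in place of $G_i$ for some $\varepsilon>0$. Apply Theorem 4.2 with $M_i=R_i-G_i-\varepsilon I$ and $N_i=R_i+G_i+\varepsilon I$. It gives $\theta\in\Theta_m$ with
$$
\sum_i\theta_i\big(G_i-\tau_m^{-1}R_i\big)\preceq-\varepsilon I .
$$
Take $\lambda=\tau_m^{-1}$, and run mode $i$ for time $\theta_iT$ in each period of length $T$. The transition matrix over one period has norm at most $1-\varepsilon T+O(T^2)$. The schedule is therefore exponentially stable for small $T$, and its duty cycles come from a single LMI.

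Conversely, let $\lambda<\cot^2(\pi/2m)$. In Example 3.1, take $R_k=M_k^+$ and $G_k=(1-\varepsilon)M_k^-$ with $\varepsilon>0$ small. Then (17) holds, but every mode has positive trace. By Liouville's formula, the determinant of the transition matrix grows exponentially under every preset schedule.

Thus the least gain that always suffices is exactly $\cot^2(\pi/2m)$ when $2\le m\le5$ or $m\ge500$.

## 6 Conclusions

For all but finitely many $m$, the worst failure of Yuan's lemma already occurs for a regular fan in the plane, and the correction $\cos(\pi/m)|M_i|$ repairs it in every dimension. The proof has two parts. The zone theorem controls the extreme eigenvalues of the forms, and second-order optimality of the Euclidean structure accounts for the rest of their spectra.

Three questions remain. We expect $\cos(\pi/m)$ to be the exact coefficient for $6\le m<500$ as well; the constants in Proposition 4.1 were chosen for ease of verification. More strongly, does Theorem 4.1(ii) hold without the thinness hypothesis? Finally, what is the exact coefficient for Hermitian forms, where wedges in the plane are replaced by caps on the two-sphere?

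## References

1. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. 47 (1990).
2. Peregudin, A.: Sharp quadratic majorants of weighted power means of quadratic forms. arXiv:2609.39921 (2026).
3. Hiriart-Urruty, J.-B.: Potpourri of conjectures and open questions in nonlinear analysis and optimization. SIAM Rev. 49 (2007).
4. Haeser, G.: An extension of Yuan's lemma and its applications in optimization. J. Optim. Theory Appl. 174 (2017).
5. Chen, X., Yuan, Y.: A note on quadratic forms. Math. Program. 86 (1999).
6. Agrachev, A., Lerario, A.: Systems of quadratic inequalities. Proc. Lond. Math. Soc. 105 (2012).
7. Luo, Z.-Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. 18 (2007).
8. He, S., Luo, Z.-Q., Nie, J., Zhang, S.: Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. SIAM J. Optim. 19 (2008).
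9. Chang, T.-H., Luo, Z.-Q., Chi, C.-Y.: Approximation bounds for semidefinite relaxation of max-min-fair multicast transmit beamforming problem. IEEE Trans. Signal Process. 56 (2008).
10. Peregudin, A.: Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148 (2026).
11. Jiang, Z., Polyanskii, A.: Proof of László Fejes Tóth's zone conjecture. Geom. Funct. Anal. 27 (2017). arXiv:1703.10550.
12. Ortega-Moreno, O.: An optimal plank theorem. Proc. Amer. Math. Soc. 149 (2021).
13. Omori, H.: Isometric immersions of Riemannian manifolds. J. Math. Soc. Japan 19 (1967).
14. Kato, T.: Perturbation Theory for Linear Operators. Springer (1966).
15. Barvinok, A.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. 13 (1995).
16. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23 (1998).
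17. Feron, E.: Quadratic stabilizability of switched systems via state and output feedback. Report CICS-P-468, MIT (1996).
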